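# A QUANTITATIVE SEPARATION THEOREM AND A PIVOTING ALGORITHM FOR P-MATRIX LCPS, WITH QUADRATICALLY MANY PIVOTS ON AVERAGE OVER THE RIGHT HAND SIDES SOLVED IN A GIVEN BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix any P-matrix of order $n$ and any positive upper bounds on the variables of the linear complementarity problem. Choose the right hand side uniformly among those whose solution obeys the bounds. We give a pivoting method which, given the bounds and a suitable order of the indices, makes at most $n(n+1)/2$ pivots on average. The matrix is not random, and no condition number appears. A suitable order always exists and depends only on the matrix and the bounds. In addition, a randomized procedure with $\mathrm{poly}(n,1/\varepsilon)$ operations finds, with high probability, an order for which $O(n^2/\varepsilon)$ pivots suffice on all but an $\varepsilon$ fraction of these right hand sides. The worst case complexity of the problem remains open.

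KEYWORDS: Linear Complementarity Problem, P-matrix, Separation Property, Mixed Volume, Lattice Tiling, Principal Pivoting, Average Case Analysis.

## 1. INTRODUCTION

The linear complementarity problem (LCP) $(q,M)$ asks for $w,z\in R^n$ with

$$w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

We take $n\ge2$. Unless stated otherwise $M$ is a *P-matrix*, meaning that every principal minor is positive. Then (1) has exactly one solution for every $q$ [12].

Murty [10] asked for a polynomial algorithm for this problem and suggested that it would need some form of convexification. He proved separation theorems for the complementary pairs of columns, built a principal pivoting descent method on them, and left its complexity open. No polynomial algorithm is known today. The problem belongs to the class UEOPL [5]. Interior point methods are polynomial in the input size and the handicap of $M$ [7,8], or the least handicap attainable by diagonal scaling [3], but neither parameter is bounded in terms of $n$. The recent polynomial algorithm for maximum norm contractions (see [4]) solves simple stochastic games, and is not known to extend to general P-matrices. Todd [14] and, for linear programs, Adler and Megiddo [1] proved quadratic bounds on the expected number of pivots. In their models the matrix is random too, with a distribution invariant under sign changes, so they give no bound for a prescribed $M$.

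Here $M$ is prescribed and arbitrary, and only $q$ is random. Given positive vectors $u,v$, let

$$Q=\{w-Mz:\ 0\le w\le u,\ \ 0\le z\le v,\ \ w^Tz=0\}. \tag{2}$$

This is the set of all right hand sides whose solution obeys the bounds $u,v$. It is a union of $2^n$ parallelepipeds, one in each complementary cone, and in general it is not convex. We prove the following for every $M,u,v$, with $q$ uniformly distributed on $Q$.

- There is an order of the indices, independent of $q$, for which the algorithm of Section 3 solves (1) in at most $n(n+1)/2$ pivots on average (Theorem 3).
- A randomized preprocessing of $M,u,v$, using $\mathrm{poly}(n,1/\varepsilon)$ operations, finds with high probability an order for which $O(n^2/\varepsilon)$ pivots suffice on all but an $\varepsilon$ fraction of $Q$ (Theorem 4).

Thus, however badly conditioned $M$ is, most of the right hand sides in $Q$ are easy. The algorithm needs to know $u$ and $v$, and the distribution of $q$ depends on $M$. Theorem 6 shows that the same kind of guarantee for $q$ uniform in a fixed cube would already settle the worst case.

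The proof has two parts. First, $Q$ tiles $R^n$ by translations along a lattice. The algorithm works modulo this lattice, where the distribution of $q$ is translation invariant, and its expected number of pivots becomes a sum of determinants. Second, we replace each complementary pair by a parallelogram. The separation property identifies the mixed volume of these convex sets, up to the factor $n!$, with the volume of $Q$. The Alexandrov–Fenchel inequality then bounds the sum of determinants.

The idea of bounding a pivot count by Alexandrov–Fenchel comes from Hajiaghayi's algorithm for the colorful Carathéodory problem [6]. His argument relies on each color being a triple of vectors with sum zero, a structure that complementary pairs do not have. Rump's bound on cycle products [11] gives an analogue of our Theorem 1 for a single tableau, whereas we need the mean absolute value over all $2^n$ tableaus. Related tilings by parallelepipeds appear in [2]. Introducing the indices one at a time is a classical device [15].

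## 2. A QUANTITATIVE SEPARATION THEOREM AND A TILING

Write $D_{.j}$ for column $j$ of a matrix $D$, and put

$$c_j^0=u_jI_{.j},\qquad c_j^1=v_jM_{.j},\qquad a_j=\tfrac12(c_j^0+c_j^1),\qquad d_j=\tfrac12(c_j^0-c_j^1).$$

So $c_j^0=a_j+d_j$ and $c_j^1=a_j-d_j$. The vectors $c_j^0,-c_j^1$ form the $j$th complementary pair of columns in (1), scaled by the bounds.

For $\sigma\in\{0,1\}^n$, let $C_\sigma$ have columns $c_j^{\sigma_j}$. Its determinant is a positive multiple of a principal minor of $M$, the empty minor being 1. Let $S$ have columns $2a_j=c_j^0+c_j^1$. By multilinearity,

$$\det C_\sigma>0\ \text{ for all }\sigma,\qquad \Delta:=\det S=\sum_\sigma\det C_\sigma . \tag{3}$$

The fact that changing one $\sigma_j$ preserves the sign of $\det C_\sigma$ is the *strict separation property* discussed in [10]. It also follows that

$$\det(a_1+\eta_1d_1,\ldots,a_n+\eta_nd_n)>0\qquad\text{for all }\eta\in[-1,1]^n, \tag{4}$$

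because this determinant is a convex combination of the numbers $\det C_\sigma$.

For $i\ne k$ define the *influence of $k$ on $i$* by

$$g_{ik}=\frac1\Delta\sum_{\sigma}\Big|\det\big(c_k^0,\ c_k^1,\ c_j^{\sigma_j}\ (j\ne i,k)\big)\Big| . \tag{5}$$

The sum is over all choices of $\sigma_j$ for $j\ne i,k$. Each term uses both vectors of pair $k$ and neither vector of pair $i$. An influence can be arbitrarily large, even for $n=2$. Theorem 1 says that large influences cannot form a cycle.

We use these facts about the mixed volume $V$ of $n$ nonempty compact convex sets in $R^n$ [13, Chapter 5 and Theorem 7.3.1]. It is nonnegative and symmetric. It is linear in each argument under Minkowski combinations with nonnegative coefficients. For segments,

$$n!\,V([0,x_1],\ldots,[0,x_n])=|\det(x_1,\ldots,x_n)|.$$

For any list $\mathcal K$ of $n-2$ such sets it satisfies the Alexandrov–Fenchel inequality

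$$V(X,Y,\mathcal K)^2\ge V(X,X,\mathcal K)\,V(Y,Y,\mathcal K). \tag{6}$$

**THEOREM 1:** Let $M$ be a P-matrix and $u,v>0$. For distinct indices,

$$g_{ij}\,g_{ji}\le\tfrac14\qquad\text{and}\qquad g_{ij}\,g_{jk}\le g_{ik}. \tag{7}$$

Consequently the relation "$k\prec i$ if $g_{ik}>1$" is a strict partial order, and the indices can be ordered so that $g_{ik}\le1$ whenever $i$ comes before $k$.

**PROOF:** Let $K_j$ be the parallelogram $[0,c_j^0]+[0,c_j^1]$, which may be degenerate. Expanding the mixed volume and using (3) gives

$$n!\,V(K_1,\ldots,K_n)=\sum_\sigma|\det C_\sigma|=\Delta.$$

If $K_i$ is replaced in this list by a second copy of $K_k$, the same expansion gives $2\Delta g_{ik}$. Indeed, the two copies must contribute different vectors, and they can do so in two ways.

Fix $i\ne j$, let $\mathcal K$ list the sets $K_l$ with $l\ne i,j$, and put $B(X,Y)=n!\,V(X,Y,\mathcal K)/\Delta$. Then

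$$B(K_i,K_j)=1,\qquad B(K_j,K_j)=2g_{ij},\qquad B(K_i,K_i)=2g_{ji},$$

and (6) gives the first inequality in (7).

For $k\ne i,j$ the list $\mathcal K$ already contains $K_k$, so

$$B(K_i,K_k)=2g_{jk},\qquad B(K_j,K_k)=2g_{ik}.$$

Take any $\alpha>g_{ik}$ and put $Y=\alpha K_i+\frac12K_k$. Then $B(K_j,Y)=\alpha+g_{ik}<2\alpha$. Dropping two nonnegative terms from the expansion of $B(Y,Y)$ gives $B(Y,Y)\ge\alpha B(K_i,K_k)=2\alpha g_{jk}$. By (6),

$$4\alpha^2>B(K_j,Y)^2\ge B(K_j,K_j)\,B(Y,Y)\ge4\alpha\,g_{ij}g_{jk}.$$

So $g_{ij}g_{jk}<\alpha$, and letting $\alpha$ decrease to $g_{ik}$ proves the second inequality.

The first inequality shows that $k\prec i$ and $i\prec k$ cannot both hold. If $k\prec j$ and $j\prec i$, it follows that $i\ne k$, and the second inequality gives $k\prec i$. Any linear extension of $\prec$ is an order of the required kind. ∎

We call an order *admissible* if $g_{ik}\le1$ whenever $i$ comes before $k$.

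The constant 1 cannot be lowered. Let $\Pi$ map $I_{.j}$ to $I_{.j+1}$ for $j<n$, and $I_{.n}$ to $(-1)^{n-1}I_{.1}$. For $\lambda,\gamma>0$ the matrix $M=\lambda I+\gamma\Pi$ is a P-matrix. With all bounds equal to 1, the term $\sigma=0$ in (5) gives

$$g_{j+1,j}\ge\frac{\gamma}{(1+\lambda)^n+\gamma^n},$$

with indices taken cyclically. Every order puts some $j+1$ before $j$. The right side approaches 1 if we let $\lambda\to0$, then $n\to\infty$ with $\gamma<1$, and then $\gamma\to1$.

Next we extend the LCP periodically. Let $h(\tau)$ be the distance from the real number $\tau$ to the nearest even integer. For $k=0,\ldots,n$ and $t\in R^n$ define

$$F_k(t)=\sum_{j=1}^n t_ja_j+\sum_{j=1}^k h(t_j)\,d_j . \tag{8}$$

The map $F_0$ is linear. On the cube $[-1,1]^n$ we have $h(t_j)=|t_j|$, and therefore

$$F_n(t)=w-Mz,\qquad\text{where } w_j=u_j\max(t_j,0),\quad z_j=v_j\max(-t_j,0). \tag{9}$$

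In particular $Q=F_n([-1,1]^n)$.

**THEOREM 2:** Let $M$ be a P-matrix and $u,v>0$. Each $F_k$ is a homeomorphism of $R^n$, and

$$F_k(t+2m)=F_k(t)+Sm\qquad\text{for all } m\in Z^n. \tag{10}$$

The translates $Q+Sm$, $m\in Z^n$, cover $R^n$ and overlap only in sets of measure zero. The volume of $Q$ is $\Delta$.

**PROOF:** Equation (10) holds because $h$ has period 2. Since $|h(\tau)-h(\tau')|\le|\tau-\tau'|$, we can write $F_k(t)-F_k(t')=J(t-t')$ with $J$ one of the matrices in (4). These form a compact set of nonsingular matrices. Hence $F_k$ is injective and its inverse is Lipschitz on its image.

We prove surjectivity by induction, the case $k=0$ being clear. Given $q$, put $t(\theta)=F_{k-1}^{-1}(q-\theta d_k)$. The continuous function $\theta-h(t_k(\theta))$ is nonpositive at $\theta=0$ and nonnegative at $\theta=1$. At a zero of this function, $F_k(t(\theta))=q$.

The cubes $[-1,1]^n+2m$ tile $R^n$, and the piecewise linear homeomorphism $F_n$ maps them onto the sets $Q+Sm$. Finally, $F_n$ is linear with matrix $C_\sigma$ on the corresponding one of the $2^n$ unit cubes in $[-1,1]^n$. So the volume of $Q$ is $\sum_\sigma\det C_\sigma=\Delta$. ∎

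The last step also describes our distribution. If $q$ is uniform on $Q$, the complementary basis indexed by $\sigma$ solves (1) with probability $\det C_\sigma/\Delta$. Given this basis, the basic variables are independent and uniform between zero and their bounds.

## 3. THE ALGORITHM

Choose an order of the indices, and renumber them so that it is $1,\ldots,n$. The algorithm solves $F_k(t)=q$ for $k=0,1,\ldots,n$ in turn. It keeps a point $t$ and a matrix $A$, starting from $t=2S^{-1}q$ and $A=(a_1,\ldots,a_n)$. A *pivot* changes one column of $A$.

**GENERAL STEP $k$, FOR $1\le k\le n$:** On entry $F_{k-1}(t)=q$, and $A$ is the Jacobian matrix of $F_{k-1}$ at $t$. Thus $A_{.j}=a_j$ for $j\ge k$. For $j<k$, the column $A_{.j}$ is $c_j^0$ or $c_j^1$ according as $\lfloor t_j\rfloor$ is even or odd. Increase a parameter $\theta$ from 0 and move $t$ with velocity $-A^{-1}d_k$. This maintains

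$$F_{k-1}(t)+\theta d_k=q. \tag{11}$$

Two events can occur.

a) Some $t_i$ with $i<k$ reaches an integer. Replace $A_{.i}$ by the other vector among $c_i^0,c_i^1$, and continue. We call this a *principal pivot of type $(i,k)$*.

b) The equality $\theta=h(t_k)$ is reached, so that $F_k(t)=q$. Replace $A_{.k}$ by $c_k^0$ or $c_k^1$ according as $\lfloor t_k\rfloor$ is even or odd. This pivot ends the step.

After step $n$ we have $F_n(t)=q$. If $q\in Q$, injectivity of $F_n$ puts $t$ in $[-1,1]^n$, and (9) gives the exact solution of (1). The intermediate points may lie outside this cube.

We check that the steps are well defined for almost every $q\in R^n$. Call $q$ *degenerate* if, for some $k$, either

- $q=F_k(t)$ with one of $t_1,\ldots,t_k$ an integer, or
- equation (11) has a solution with two of $t_1,\ldots,t_{k-1}$ integers.

Degenerate points lie in a countable union of hyperplanes, and we disregard them. Every matrix $A$ that occurs has positive determinant by (4). By Cramer's rule, the velocity of $t_i$ is a fraction with denominator $\det A$ and a numerator that does not involve $A_{.i}$. Its sign is therefore unchanged in event (a), so $t_i$ crosses the integer and $A$ is again the Jacobian matrix.

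Since $0\le h\le1$, event (b) occurs at some $\theta\le1$. Until then

$$0\le\theta\le h(t_k). \tag{12}$$

The path is bounded, so it meets finitely many linear pieces of $F_{k-1}$. The image of each piece is convex and meets the line $q-\theta d_k$ in an interval. Hence each step is finite.

Let $D^0,D^1>0$ be the determinants obtained from $A$ by replacing column $k$ with $c_k^0$ and $c_k^1$. The velocity of $t_k$ in step $k$ is $-(D^0-D^1)/(D^0+D^1)$, which lies in $(-1,1)$. So $t_k$ meets at most one integer during the step, and the next event is found by a ratio test. Each pivot, including the update of $A^{-1}$, takes $O(n^2)$ operations. Here and below an operation is an arithmetic operation, a comparison, or taking an integer part.

**THEOREM 3:** Let $M$ be a P-matrix, let $u,v>0$, and let $q$ be uniformly distributed on $Q$. For any order in which $i$ comes before $k$, the expected number of principal pivots of type $(i,k)$ is at most $g_{ik}$. With an admissible order, the algorithm solves (1) in an expected number of pivots at most $n(n+1)/2$.

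**PROOF:** Number the indices in the chosen order and fix $i<k$. Let $N_{ik}(q)$ be the number of pivots of type $(i,k)$. Define

$$W=\{(t,\theta):\ t\in[-1,1)^n,\ \ t_i\in\{-1,0\},\ \ 0\le\theta\le|t_k|\},$$

and let $\Psi(t,\theta)=F_{k-1}(t)+\theta d_k$. For $y\in R^n$, let $\nu(y)$ be the number of points of $W$ that $\Psi$ maps to $y$.

A pivot of type $(i,k)$ occurs at a pair $(t,\theta)$ that satisfies (11) and (12) and has $t_i$ integral. Write $t=t'+2m$ with $t'\in[-1,1)^n$ and $m\in Z^n$. Then $(t',\theta)\in W$, and $\Psi(t',\theta)=q-Sm$ by (10). Different pivots have different values of $\theta$, so

$$N_{ik}(q)\le\sum_{m\in Z^n}\nu(q-Sm).$$

Integrating over $Q$ and using the tiling in Theorem 2, we get

$$\int_QN_{ik}(q)\,dq\le\int_{R^n}\nu(y)\,dy. \tag{13}$$

Divide $W$ into pieces by fixing the value of $t_i$ and, for each $j<k$ other than $i$, whether $t_j\ge0$ or $t_j<0$. Record these two cases by $\sigma_j=0$ and $\sigma_j=1$. On each piece $\Psi$ is an affine function of $n$ free variables:

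- For $j<k$, $j\ne i$, the variable $t_j$ ranges over an interval of length 1 and has column $c_j^{\sigma_j}$.
- For $j>k$, the variable $t_j$ ranges over an interval of length 2 and has column $a_j$.
- The pair $(t_k,\theta)$ ranges over two triangles of total area 1 and has columns $a_k,d_k$.

The contribution of a piece to $\int\nu$ is its volume times the absolute determinant of these columns. This also holds when the determinant vanishes, since the image then has measure zero. Replacing the two columns $a_k,d_k$ by $c_k^0,c_k^1$ doubles the absolute determinant. So the contribution is

$$\tfrac12\,\Big|\det\big(c_k^0,\ c_k^1,\ c_j^{\sigma_j}\ (j<k,\ j\ne i),\ c_j^0+c_j^1\ (j>k)\big)\Big| .$$

The two values of $t_i$ cancel the factor $\frac12$. Expand the columns with $j>k$, apply the triangle inequality, and sum over the pieces. Comparison with (5) gives $\int\nu\le\Delta g_{ik}$. Since $Q$ has volume $\Delta$, the first assertion follows from (13).

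With an admissible order, each of the $n(n-1)/2$ pairs $i<k$ contributes at most 1 to the expectation. There are also $n$ pivots of kind (b). The total is at most $n(n+1)/2$. ∎

Each influence is a sum of exponentially many terms. We can avoid computing them by learning an order from trial runs. In the next theorem, drawing a uniform number from $[0,1]$ also counts as one operation.

**THEOREM 4:** There is a randomized procedure with the following properties. It is given a P-matrix $M$, vectors $u,v>0$, and $\varepsilon,\delta\in(0,1)$. It makes $O(n^6\varepsilon^{-2}\log(n/\delta))$ pivots and returns an order. With probability at least $1-\delta$, the algorithm with this order solves (1) in at most $2n^2/\varepsilon$ pivots for all $q\in Q$ outside a set of volume at most $\varepsilon\Delta$.

**PROOF:** By (10), replacing $q$ by $q+Sm$ translates the whole path by $2m$ and leaves the sequence of pivots unchanged. Both $Q$ and $S[0,1]^n$ tile $R^n$ along the lattice $SZ^n$. Hence a run on $S\xi$, with $\xi$ uniform in $[0,1]^n$, has the same distribution of pivot sequences as a run on a uniform point of $Q$.

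Put

$$p=\binom n2,\qquad L=\lceil4p/\varepsilon\rceil,\qquad T=\big\lceil3L\ln\big(p(p+1)/\delta\big)\big\rceil .$$

A *trial* is a run on a fresh $S\xi$, stopped if it reaches $L$ principal pivots. Let $X_{ik}\in[0,L]$ be its number of pivots of type $(i,k)$. By Theorem 3, $E\,X_{ik}\le g_{ik}$.

The procedure keeps a list of requirements of the form "$k$ before $i$", initially empty. In each round it chooses an order meeting all requirements and makes $T$ trials. If some $X_{ik}$ has sample mean greater than 2, it adds "$k$ before $i$" to the list and starts another round. Otherwise it returns the current order. If the list becomes cyclic, it stops and returns any order.

Each added requirement is new, since the current order violates it. An acyclic list has at most $p$ entries, so there are at most $p+1$ rounds. The number of pivots is at most $(p+1)T(L+n)$, which is within the stated bound.

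Condition on the earlier rounds and apply the Chernoff bounds to $X_{ik}/L$. If $E\,X_{ik}\le1$, its sample mean exceeds 2 with probability at most $e^{-T/(3L)}$. If $E\,X_{ik}>4$, its sample mean is at most 2 with probability at most $e^{-T/(2L)}$. So with probability at least $1-p(p+1)e^{-T/(3L)}\ge1-\delta$, neither error occurs for any pair in any round.

In that case every requirement "$k$ before $i$" has $g_{ik}\ge E\,X_{ik}>1$, that is, $k\prec i$. By Theorem 1 the list never becomes cyclic. The order returned therefore has $E\,X_{ik}\le4$ for every pair. By Markov's inequality, a trial with this order reaches $L$ principal pivots with probability at most $4p/L\le\varepsilon$. Every other run ends after at most $L-1+n\le2n^2/\varepsilon$ pivots. ∎

Theorem 4 controls all but an $\varepsilon$ fraction of $Q$. It does not assert that the learned order is admissible.

## 4. AN EXTENSION AND SOME LIMITATIONS

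Since the bound in Theorem 3 does not depend on $M$, it passes to limits of P-matrices. These include the matrices of linear and convex quadratic programs.

**THEOREM 5:** Suppose all principal minors of $M$ are nonnegative, let $u,v>0$, and define $Q$ by (2). There is an order with the following properties. For almost every $q\in Q$, the algorithm applied to $(q,M+\lambda I)$ makes the same sequence of pivots for all sufficiently small $\lambda>0$, and its final choice of basic variables solves $(q,M)$. The mean length of this sequence over $Q$ is at most $n(n+1)/2$.

**PROOF:** For $\lambda>0$, $M+\lambda I$ is a P-matrix. For small $\lambda>0$ each influence is a rational function of $\lambda$, so one order is admissible for all small $\lambda$. Use this order.

At $\lambda=0$ we still have $\Delta\ge u_1\cdots u_n>0$. Hence, by (8), (11) and (12), the path for a fixed $q$ stays in a bounded set as $\lambda\to0$. Only finitely many integer parts of $t$ can occur, so the run is determined by the signs of finitely many rational functions of $\lambda$. These signs are constant for small $\lambda>0$. Almost every $q$ is nondegenerate for all $\lambda=1/l$, $l=1,2,\ldots$. For such $q$ the run is therefore well defined and the same for all small $\lambda$.

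Almost every $q\in Q$ is interior to one of the parallelepipeds of $Q$ with $\det C_\sigma>0$. It remains in the corresponding perturbed parallelepiped, so the run ends with this $\sigma$. The same observation shows that these parallelepipeds have disjoint interiors, so $Q$ has volume $\Delta$ at $\lambda=0$. Now apply Fatou's lemma to Theorem 3 along $\lambda=1/l$. ∎

Averaging over $Q$ does not by itself make pivoting fast. Take the matrix of [9], with 1 on the diagonal, 2 below it and 0 above it. Let $u_j=v_j=\rho^j$ with $\rho=1/(32n)$. Lemke's method with the all-ones covering vector $e$ traces the solutions of $(q+\theta e,M)$ for $\theta\ge0$. Put $x_j(\theta)=w_j(\theta)-z_j(\theta)$. Subtracting consecutive equations gives

$$x_1(\theta)=x_1(0)+\theta,\qquad x_{j+1}(\theta)=|x_j(\theta)|-\kappa_j,\qquad\kappa_j=|x_j(0)|-x_{j+1}(0).$$

All principal minors equal 1, so the $x_j(0)$ are independent and uniform on $[-\rho^j,\rho^j]$. With probability at least $\frac14$ we have $x_1(0)<0$ and $|x_j(0)|\ge8\rho^{j+1}$ for all $j$. Then $\kappa_j\ge7\rho^{j+1}>\sum_{l>j}\kappa_l$. It follows that $x_n$ changes sign at each of the $2^{n-2}$ distinct positive values $x_1=\kappa_1\pm\kappa_2\pm\cdots\pm\kappa_{n-1}$. So Lemke's method makes at least $2^{n-4}$ pivots on average over this $Q$.

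Finally we explain why the distribution of $q$ is allowed to depend on $M$.

**THEOREM 6:** From an integer P-matrix $M$ of order $n$ and an integer vector $q$, one can construct in polynomial time a P-matrix $M'$ of order $n+1$ with the following property. For every $q'$ in a fixed quarter of the cube $[-1,1]^{n+1}$, any complementary feasible basis for $(q',M')$ yields one for $(q,M)$.

**PROOF:** Let $\beta=\max_{i,j}|M_{ij}|\ge1$ and $H=3\,n!\,\beta^n$, and put

$$M'=\begin{pmatrix}1&0\\ Hq&M\end{pmatrix}.$$

This block triangular matrix is a P-matrix. Let $q'=(r_0,r)$ lie in the cube, with $r_0\le-\frac12$. The first pair has $z_0=-r_0\ge\frac12$, and the other equations read $w-Mz=r+Hz_0q$.

Let $A$ be a complementary feasible basis for this last system. The vector $|\det A|\,A^{-1}q$ is integral. By Cramer's rule, the entries of $|\det A|\,A^{-1}r$ have absolute value at most $n!\,\beta^n<Hz_0$. A negative entry of $A^{-1}q$ would therefore give a negative entry of $A^{-1}(r+Hz_0q)$. So $A^{-1}q\ge0$. ∎

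Thus an algorithm that, for every P-matrix, solved seven eighths of the right hand sides in a fixed cube in polynomial time would give a randomized polynomial algorithm for all P-matrix LCPs. We have not obtained such an algorithm. Every $q$ lies in $Q$ once $u$ and $v$ are large enough, but it may belong to the exceptional set in Theorem 4. Murty's worst case question remains open.
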